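\documentclass{article}
\usepackage{fullpage,natbib,booktabs,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\at}{\tilde a}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of turnstile $\ell_p$ leverage score sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Munteanu and Omlor showed how to extract from a linear sketch of
$A\in\R^{n\times d}$ a sample of $\Theta(k)$ rows, drawn in proportion to their
$\ell_p^p$ norms for $p\in[1,2]$, with accurate estimates of these rows and of
their sampling probabilities. We give a short, self-contained proof. Since
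$\ell_p^p$ is a sum over columns, it suffices to analyze the CountSketch of a
single vector. The resulting sample is enclosed between two exact threshold
samples, and the guarantees are read off from this inclusion. The proof also
removes a factor $\ln n$ from the sketch size for every fixed $p<2$. One
guarantee, the $(1\pm\eps)$ estimate of $\norm A_p^p$, requires a lower bound on
$k$ that the original proof uses but its statement omits. As an application, one
argument gives the turnstile coresets for linear, ReLU, logistic and probit
regression, with the same or smaller sketches.
\end{abstract}

\section{Introduction}

A data matrix that is too large to store must be summarized before a regression
problem can be solved on it. A \emph{coreset} is a small weighted set of rows
that preserves the loss up to a factor $1\pm\eps$. To choose such rows, one needs
to know which of them are important. A \emph{linear sketch} needs no such
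knowledge. It can therefore be maintained in a \emph{turnstile stream}, where the
matrix arrives as a sequence of positive and negative increments to its entries.

\citet{MO24}, henceforth MO, connected the two kinds of summaries by extracting
an importance sample from a sketch. This gave the first $(1+\eps)$-approximation
of polynomial size for logistic regression in turnstile streams. Their main
theorem constructs the following primitive.

\begin{definition}[$L_{p,p}$ sampling, after MO]
Let $A\in\R^{n\times d}$ have rows $a_i$, and write
$\norm A_p^p=\sum_i\norm{a_i}_p^p$. An $L_{p,p}$ sampler reads $A$ in a turnstile
stream and selects $\Theta(k)$ indices. Index $i$ is to be selected with
probability at least $\min\{1,k\norm{a_i}_p^p/\norm A_p^p\}$.
\end{definition}

Their sampler also estimates each selected row and its sampling probability. The
proof passes through twelve auxiliary statements. They develop a heavy hitter
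test for rows, compare empirical and theoretical percentiles of bucket norms,
truncate the input matrix, bound the tail of a randomly scaled matrix, and relate
noisy thresholds to exact ones. This suggests the following question.

\begin{quote}
\textbf{Question 1:} \emph{Can row sampling be derived directly from the
CountSketch of a single vector?}
\end{quote}

\subsection{Our contributions}

We show that it can. We keep the sketch of MO and shorten its extraction stage
and its analysis.
\begin{enumerate}
\item[1)] We prove their main theorem (MO, Theorem 2.2) as
Theorem~\ref{thm:main}. The entire proof is in
Appendices~\ref{app:tools}--\ref{app:alg2}. Its tools are the inequalities of
Chebyshev and Chernoff and one integral.
\item[2)] The factor $\ln n$ in the number of buckets becomes
$\min\{\ln n,2/(2-p)\}$.
\item[3)] We derive their reduction from turnstile to off-line coresets (MO,
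Theorem 3.4) as Theorem~\ref{thm:app}. Minkowski's inequality replaces four
separate perturbation arguments.
\end{enumerate}
One of the five assertions of the original theorem is false as printed when $k$
is small compared with $1/\eps$. We prove it under the condition on $k$ that the
original proof uses, and give an error bound for all other $k$.
Section~\ref{sec:compare} compares the statements in detail.

\subsection{Comparison to related work}

The proof of MO is the only one we know for their full statement. We take from
them the sketch, the use of two independent copies, the weights, and the way a
uniform sample is added. The CountSketch and its median estimator are due to
\citet{CCF04}. Scaling by inverse uniform variables comes from priority sampling
\citep{DLT07} and precision sampling \citep{AKO11}. \citet{MRWZ20} sample a row
according to its Euclidean norm, using additional norm sketches and a statistical
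test. They also multiply the sketch by a matrix after the stream has ended, as we
do in Section~\ref{sec:app}.

The closest arguments concern vectors, that is, $d=1$. \citet[Lemma 3]{JST11}
split the scaled coordinates into large and small ones and save a logarithm for
$p<2$. Our estimate for one column is their calculation. They also observe that
noise affects the selection only near the threshold. \citet{CPW20} sample $k$
coordinates without replacement, by bounding the ratio between the tail norm of
the scaled vector and its $k$-th largest entry. We need no such ratio, because we
analyze the sketch only at levels that are fixed before its randomness is drawn.
Comparing a random threshold with fixed ones, and writing a threshold estimator
as an exact part plus a count, are devices from the analysis of priority sampling
\citep{Tho13}.

What we add is the reduction from rows to columns, and an analysis in which the
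expected sample size controls both the sketching error and the sampling error.

\section{Algorithms and technical overview}

Throughout, $p\in[1,2]$, $n\ge3$, $A\neq0$, and $k$ is a positive integer. We
write $x_i=\norm{a_i}_p^p$ and $F=\norm A_p^p$. The sketch has $s$ repetitions of
$r$ buckets, and we put
\[
L=\min\Big\{\ln n,\frac2{2-p}\Big\},\qquad \rho=d\,e^{-r/48}+nd\,e^{-s/24},
\]
with $L=\ln n$ for $p=2$. Let $t_1,\dots,t_n$ be independent and uniform in
$(0,1)$, and let $y_i=t_i^{-1/p}a_i$. For $\tau>0$ define
\[
\pi_i(\tau)=\min\{1,x_i/\tau\},\qquad N(\tau)=\sum_i\pi_i(\tau),\qquad
S(\tau)=\{i:\norm{y_i}_p^p\ge\tau\}=\{i:t_i\le\pi_i(\tau)\}.
\]
The \emph{threshold sample} $S(\tau)$ contains each $i$ independently with
probability $\pi_i(\tau)$. Its expected size is $N(\tau)$.
Algorithm~\ref{alg:one} estimates all $y_i$, and Algorithm~\ref{alg:two} uses the
estimates to imitate a threshold sample.

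\begin{algorithm}[ht]
\caption{Estimating the scaled rows.}\label{alg:one}
\begin{algorithmic}[1]
\State Draw $t_i\in(0,1)$, $h_{i,j}\in[r]$ and $\sigma_{i,j}\in\{-1,1\}$
uniformly and independently, for $i\in[n]$, $j\in[s]$.
\State During the stream, maintain
$B_{j,b}=\sum_{i:h_{i,j}=b}\sigma_{i,j}t_i^{-1/p}a_i$ for $j\in[s]$, $b\in[r]$.
\State On query $i$, return the coordinate-wise median $\hat y_i$ of the vectors
$\sigma_{i,j}B_{j,h_{i,j}}$, $j\in[s]$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Sampling rows by their $\ell_p^p$ norms.}\label{alg:two}
\begin{algorithmic}[1]
\State Run two independent copies of Algorithm~\ref{alg:one}. Primes refer to the
first copy.
\State Let $\hat\tau$ be the $m$-th largest of the values
$\norm{\hat y_i'}_p^p$, where $m=\lceil3k/2\rceil$.
\State If $\hat\tau=0$, return the $m$ largest rows of the first copy, scaled
back, with weight $1$.
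\State Otherwise return $S=\{i:\norm{\hat y_i}_p^p\ge\hat\tau\}$ with rows
$\at_i=t_i^{1/p}\hat y_i$ and weights $w_i=\max\{1,\hat\tau/\norm{\at_i}_p^p\}$.
\end{algorithmic}
\end{algorithm}

The sketch consists of $2rs$ vectors in $\R^d$. As in the theorem of MO, the
random variables are fully independent and their storage is not counted. Their
Section 2.3 discusses pseudorandom generation, to which we add nothing.

\subsection{Idea 1: dividing the error among the columns}

Each column of the sketch is an ordinary CountSketch of one scaled column of $A$.
Suppose we want $\ell_p^p$ error $\eta^p\tau$ in every row. We set aside the rows
with $x_i>\tau$, of which there are at most $N(\tau)$. The other rows have total
mass at most $\tau N(\tau)$. We give each column a share of the allowed error
proportional to its share of this mass. All columns then have the same ratio of
mass to error, so the same number of buckets serves them all. Their errors add
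up to the error of the row.

\begin{theorem}\label{thm:recover}
Fix $\tau>0$ with $N(\tau)<2k$, and let $0<\eta\le1/2$. If $r\ge64Lk/\eta^p$, then
with probability at least $1-\rho$, Algorithm~\ref{alg:one} satisfies
$\norm{\hat y_i-y_i}_p\le\eta\tau^{1/p}$ for all $i\in[n]$.
\end{theorem}

This bound holds for light and heavy rows alike. Hence no test is needed to
decide which estimates can be trusted.

\subsection{Idea 2: enclosing the sample between two threshold samples}

The events $i\in S$ depend on each other through the hash collisions. But by
Theorem~\ref{thm:recover}, the set $S$ contains the threshold sample at a level
slightly above $\hat\tau$, and is contained in the one at a level slightly below.
This controls its size, its inclusion probabilities and its weights at once.

\begin{theorem}\label{thm:main}
Let $0<\eps,\delta\le1/20$ and $160\ln(12/\delta)\le k\le2n/3$. Run
Algorithm~\ref{alg:two} with
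\[
r\ge\max\{64Lk(20/\eps)^p,\ 48\ln(8d/\delta)\},\qquad s\ge24\ln(8nd/\delta),
\]
and put $\Delta=\sqrt{6\ln(12/\delta)/k}$. With probability at least
$1-\delta/2$, the first copy has an outcome conditioned on which the following
holds. There are fixed numbers
$0\le\pi_i^-\le\pi_i^+\le\min\{1,(1+\eps)\pi_i^-\}$ such that
\begin{equation}\label{eq:enclose}
\{i:t_i\le\pi_i^-\}\subseteq S\subseteq\{i:t_i\le\pi_i^+\}
\end{equation}
with probability at least $1-\rho$. In particular, $\Pr[i\in S]=p_i\pm\rho$ for
some $p_i\in[\pi_i^-,\pi_i^+]$. With probability at least $1-\delta/2$, we have
\eqref{eq:enclose} and, for all choices of $p_i\in[\pi_i^-,\pi_i^+]$,
\begin{itemize}
\item[1)] $k\le|S|\le2k$,
\item[2)] $p_i\ge\min\{1,k\norm{a_i}_p^p/\norm A_p^p\}$ for all $i$,
\item[3)] $\norm{\at_i-a_i}_p\le(\eps/3)\norm{a_i}_p$ for all $i\in S$,
\item[4)] $w_i=(1\pm\eps)/p_i$ for all $i\in S$,
\item[5)] $\sum_{i\in S}w_i\norm{\at_i}_p^p=(1\pm(\eps/2+\Delta))\norm A_p^p$,
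which is $(1\pm\eps)\norm A_p^p$ if $k\ge24\eps^{-2}\ln(12/\delta)$.
\end{itemize}
\end{theorem}

The fifth item needs no concentration argument of its own. For a threshold
sample, the error of the norm estimate is exactly $\tau$ times the deviation of
the sample size from its mean.

\subsection{Relation to the original statement}\label{sec:compare}

\paragraph{Parameters.} MO assume $n\gg d$, the same ranges for $\eps$ and
$\delta$, the same lower bound on $k$, and
\begin{equation}\label{eq:orig}
r\ge32k\ln(n)(72/\eps)^p,\qquad s\ge3\ln(36n/\delta)/0.025^3 .
\end{equation}
For $d\le n$, these values satisfy our conditions and give
$\rho\le(\delta/n)^{1000}$. The bound $k\le2n/3$ only ensures that an $m$-th
largest row exists.

\paragraph{Extraction.} MO estimate rows by a different rule and discard those
that fail a test. Our proof also covers their algorithm with the parameters
\eqref{eq:orig}; see Proposition~\ref{pro:orig}.

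\paragraph{Probabilities.} The original proof evaluates $\Pr[i\in S]$ for a fixed
threshold and assuming that the sketch succeeds. The term $\rho$ accounts for its
failure. Appendix~\ref{app:cond} shows that this term disappears if one
conditions on success.

\paragraph{The fifth item.} MO state the factor $1\pm\eps$ with no relation
between $k$ and $\eps$. However, the last lemma of their Appendix F uses
$\exp(-k\eps^2/6)\le\delta$. After their final rescaling of $\eps$ and $\delta$,
this reads $k\ge216\eps^{-2}\ln(6/\delta)$, which implies our condition. Without
any such condition the item is false; see Appendix~\ref{app:counter}.

\section{Applications}\label{sec:app}

Let $g\ge0$ be a loss function and $f(z)=\sum_ig(a_iz)$. Rows $a_i'$ with weights
$w_i'$ form an \emph{$\eps$-coreset} if $\sum_iw_i'g(a_i'z)=(1\pm\eps)f(z)$ for
all $z\in\R^d$. Leverage score sampling finds one by sampling according to the
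row norms of a suitable basis.

\subsection{Idea 3: transferring off-line guarantees by monotonicity}

\begin{definition}[\citealp{DDHKM09}]
Let $1/p+1/p^*=1$ and let $P$ be invertible. The basis $U=AP$ is
\emph{$(\alpha,\beta,p)$-well-conditioned} if $\norm U_p\le\alpha$ and
$\norm z_{p^*}\le\beta\norm{Uz}_p$ for all $z\in\R^d$.
\end{definition}

For $A$ of full column rank, a matrix $P$ with $\alpha,\beta=d^{O(1)}$ can be
computed with constant probability from an independent linear sketch with
$d^{O(1)}$ rows \citep{SW11,WZ13}. Our bounds hold for any $P$, in terms of its
$\alpha$ and $\beta$. Multiplying every bucket by $P$ after the stream turns the
sketch of $A$ into the sketch of $U$, whose rows we call $u_i$.

As in MO, the off-line guarantee is a hypothesis of the reduction. We state it
for independent sampling.

\begin{definition}\label{def:offline}
The size $k$ \emph{suffices off-line} with failure probability $\delta_0$ if the
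following holds for all fixed $q_i$ with
\[
\min\big\{1,\ k\big(\norm{u_i}_p^p/\norm U_p^p+1/n\big)\big\}\le q_i\le1 .
\]
Keeping each $a_i$ independently with probability $q_i$, with weight $1/q_i$,
gives an $\eps$-coreset with probability at least $1-\delta_0$.
\end{definition}

Marginal probabilities alone would not let us apply this hypothesis to $S$. The
inclusion \eqref{eq:enclose} does. Both enclosing sets are sampled independently
across rows, and a sum of nonnegative losses is monotone in the set of summands.

\subsection{Idea 4: robustness from Minkowski's inequality}

It remains to replace the sampled rows by their estimates. If $g^{1/p}$ is
Lipschitz, then the $p$-th root of the weighted loss changes by at most a
constant times the weighted $\ell_p$ norm of the perturbation. All four losses
considered by MO have this property. For the asymmetric ones, recall that $A$ is
\emph{$\mu$-complex} if
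$\sum_{a_iz>0}|a_iz|^p\le\mu\sum_{a_iz<0}|a_iz|^p$ for all $z$
\citep{MSSW18,MOP22}. Let $\Phi_p$ be the distribution function of the density
proportional to $e^{-|t|^p/p}$.

\begin{theorem}\label{thm:app}
Let $0<\eps\le1/2$, $0<\delta\le1/20$ and $80\ln(12/\delta)\le k\le n/3$. Let
$U=AP$ be $(\alpha,\beta,p)$-well-conditioned, where $P$ is given after the
stream and is independent of the sampler. Suppose that $k$ suffices off-line with
failure probability $\delta_0$, that $g^{1/p}$ is $C$-Lipschitz, and that
$\norm{Az}_p^p\le\nu f(z)$ for all $z$, where $C,\nu\ge1$. Then a turnstile
algorithm returns, with probability at least $1-2\delta-2\delta_0$, a
$2\eps$-coreset of $\Theta(k)$ rows with weights at least $1$. It stores $O(rs)$
vectors, where
\[
r=O\big(Lk\nu(C\alpha\beta/\eps)^p\big),\qquad s=O(\ln(nd/\delta)).
\]
In particular, we obtain the following bounds up to constant factors. The last
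three assume that $A$ is $\mu$-complex.
\begin{center}
\begin{tabular}{lccll}
\toprule
$g(t)$&$C$&$\nu$&$r$ here&$r$ in MO\\
\midrule
$|t|^p$&$1$&$1$&$Lk(\alpha\beta/\eps)^p$&$k\ln(n)(\alpha^p\beta^p/\eps)^p$\\
$\max\{0,t\}^p$&$1$&$1+\mu$&$Lk\mu(\alpha\beta/\eps)^p$
 &$k\ln(n)(\mu\alpha^p\beta^p/\eps)^p$\\
$\ln(1+e^t)$, $p=1$&$1$&$1+\mu$&$k\mu\alpha\beta/\eps$
 &$k\ln(n)\mu\alpha\beta/\eps$\\
$-\ln\Phi_p(-t)$&$4e$&$p(1+\mu)$&$Lk\mu(\alpha\beta/\eps)^p$
 &$k\ln(n)(p\mu^2\alpha^p\beta^p/\eps)^p$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\section{Conclusion}

Turnstile row sampling follows from two facts. The errors of scalar CountSketches
add up over the columns, and a uniform error bound encloses the output between
two threshold samples. For $p=2$ our bound on $r$ keeps the factor $\ln n$. The
polynomial dependence on $d$ in the applications comes from the conditioning and
from the off-line sample size, neither of which we improve.

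\appendix

\section{Tools for the analysis}\label{app:tools}

We use the standard Chernoff bound in the following form. Let $X$ be a sum of
independent $[0,1]$-valued variables with $\E X\le M$, and let $0\le v\le M$.
Then each of the events $X\ge\E X+v$ and $X\le\E X-v$ has probability at most
$e^{-v^2/(3M)}$.

\begin{lemma}\label{lem:int}
If $u\ge0$ and $t$ is uniform in $(0,1)$, then
$\E\min\{1,(u/t)^{2/p}\}\le Lu+1/n$.
\end{lemma}

\begin{proof}
Since $2/p\ge1$, the expectation is at most
$\E\min\{1,u/t\}\le1/n+\int_{1/n}^1(u/t)\,dt=1/n+u\ln n$. For $p<2$ it is also at
most $u+\int_u^\infty(u/t)^{2/p}\,dt=2u/(2-p)$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:one}}\label{app:alg1}

\begin{proof}[Proof of Theorem~\ref{thm:recover}]
Let $H=\{l:x_l>\tau\}$. Then $N(\tau)=|H|+\sum_{l\notin H}x_l/\tau$, so $|H|<2k$
and $\sum_{c}\sum_{l\notin H}|A_{lc}|^p<2k\tau$. We can therefore choose
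$\theta_1,\dots,\theta_d>0$ with
\[
\sum_c\theta_c^p=\eta^p\tau\qquad\text{and}\qquad
\sum_{l\notin H}\frac{|A_{lc}|^p}{\theta_c^p}\le\frac{2k}{\eta^p}
\quad\text{for every column }c .
\]
It suffices to show that $|\hat y_{ic}-y_{ic}|\le\theta_c$ for all $i$ and $c$.

Fix $c$ and put $Z=\sum_l\min\{1,y_{lc}^2/\theta_c^2\}$. Bound the terms with
$l\in H$ by $1$, and apply Lemma~\ref{lem:int} with $u=|A_{lc}|^p/\theta_c^p$ to
the others. This gives
\begin{equation}\label{eq:EZ}
\E Z\le2k+1+2Lk/\eta^p\le4Lk/\eta^p\le r/16 .
\end{equation}
By the Chernoff bound, $Z\le r/8$ except with probability $e^{-r/48}$. Fix
scalings $t_l$ for which this holds.

The error of repetition $j$ for index $i$ is
\[
\sigma_{i,j}\sum_{l\ne i:\ h_{l,j}=h_{i,j}}\sigma_{l,j}\,y_{lc}.
\]
Call $l$ \emph{large} if $|y_{lc}|>\theta_c$, and \emph{small} otherwise. Each
large $l\neq i$ occurs in this sum with probability $1/r$. The contribution of
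the small $l$ has mean zero and variance at most
$\sum_{l\text{ small}}y_{lc}^2/r$. By a union bound and Chebyshev's inequality,
the error exceeds $\theta_c$ in absolute value with probability at most
\[
\frac{|\{l\text{ large}\}|}{r}+\sum_{l\text{ small}}\frac{y_{lc}^2}{r\theta_c^2}
=\frac Zr\le\frac18 .
\]
The repetitions are independent given the scalings. So, except with probability
$e^{-s/24}$, fewer than $s/4$ of them have such an error, and the median is
within $\theta_c$ of $y_{ic}$. A union bound over $i$ and $c$ gives total failure
probability at most $d(e^{-r/48}+ne^{-s/24})=\rho$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:two}}\label{app:alg2}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\eps/20$ and $\kappa=(1-\eta)^{-2}$. The assumptions give
\[
1/\kappa\le(1-\eta)^p\le(1+\eta)^p\le\kappa,\qquad
\kappa^2\le1+\eps/4\le81/80,\qquad\Delta\le1/5,\qquad\rho\le\delta/4 .
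\]
For $\lambda\ge1$ we have
$\pi_i(\tau)\le\pi_i(\tau/\lambda)\le\lambda\pi_i(\tau)$, and hence the same for
$N$. For fixed $\tau$ with $N(\tau)\le2k$, the Chernoff bound shows that each of
the two inequalities
\begin{equation}\label{eq:count}
N(\tau)-\Delta k\le|S(\tau)|\le N(\tau)+\Delta k
\end{equation}
fails with probability at most $e^{-\Delta^2k/6}=\delta/12$. For each copy we use
Theorem~\ref{thm:recover} once and two such inequalities. Thus each copy fails
with probability at most $\rho+\delta/6\le\delta/2$. Let $n_0$ be the number of
nonzero rows, and assume for now that $n_0\ge m$.

\medskip\noindent\emph{The first copy.}
The function $N$ is continuous, equals $n_0$ near $0$, and tends to $0$ at
infinity. Choose $\tau_1<\tau_2$ with $N(\tau_1)=\min\{n_0,7k/4\}$ and
$N(\tau_2)=5k/4$. By \eqref{eq:count},
\[
|S'(\tau_2)|<m\le|S'(\tau_1)|.
\]
(If $N(\tau_1)=n_0$, then $|S'(\tau_1)|=n_0$ always.) So the $m$-th largest of
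the norms $\norm{y_i'}_p$ lies in $[\tau_1^{1/p},\tau_2^{1/p}]$. By
Theorem~\ref{thm:recover} at level $\tau_1$, estimation changes every norm by at
most $\eta\tau_1^{1/p}$. The same is then true of the $m$-th largest norm, so
$\tau_1/\kappa\le\hat\tau\le\kappa\tau_2$. Consequently
\begin{equation}\label{eq:N}
1.2k\le N(\tau_2)/\kappa^2\le N(\kappa\hat\tau)\le N(\hat\tau/\kappa)
\le\kappa^2N(\tau_1)\le1.8k .
\end{equation}

\medskip\noindent\emph{The second copy.}
Fix such a $\hat\tau$, and set $\pi_i^-=\pi_i(\kappa\hat\tau)$ and
$\pi_i^+=\pi_i(\hat\tau/\kappa)\le\kappa^2\pi_i^-$. The second copy is
independent of $\hat\tau$. Theorem~\ref{thm:recover} at level $\hat\tau$ gives
$\norm{\hat y_i-y_i}_p\le\eta\hat\tau^{1/p}$ for all $i$, with probability at
least $1-\rho$. The triangle inequality then yields
\[
S(\kappa\hat\tau)\subseteq S\subseteq S(\hat\tau/\kappa),
\]
which is \eqref{eq:enclose}. We use the lower bound of \eqref{eq:count} at
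$\kappa\hat\tau$ and the upper bound at $\hat\tau/\kappa$.

\begin{itemize}
\item[1)] By \eqref{eq:N} and $\Delta\le1/5$, we have
$k\le|S(\kappa\hat\tau)|\le|S|\le|S(\hat\tau/\kappa)|\le2k$.

\item[2)] Since $N(\tau)\le F/\tau$, \eqref{eq:N} gives
$\kappa\hat\tau\le F/(1.2k)$. Hence $\pi_i^-\ge\min\{1,1.2kx_i/F\}$.

\item[3)] For $i\in S$ we have $\norm{\hat y_i-y_i}_p\le\eta\norm{\hat y_i}_p$.
Scaling back gives $\norm{\at_i-a_i}_p\le\eta\norm{\at_i}_p$. Therefore
$\norm{\at_i-a_i}_p\le\frac{\eta}{1-\eta}\norm{a_i}_p\le\frac\eps3\norm{a_i}_p$,
and also
\begin{equation}\label{eq:norm}
x_i/\kappa\le\norm{\at_i}_p^p\le\kappa x_i .
\end{equation}

\item[4)] By \eqref{eq:norm}, the number
$1/w_i=\min\{1,\norm{\at_i}_p^p/\hat\tau\}$ lies in $[\pi_i^-,\pi_i^+]$. So does
$p_i$, and thus $\kappa^{-2}\le w_ip_i\le\kappa^2$.

\item[5)] Every $i$ with $x_i>\tau$ belongs to $S(\tau)$. Hence
\[
W(\tau):=\sum_{i\in S(\tau)}\max\{\tau,x_i\}
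=\tau|S(\tau)|+\sum_{i=1}^n\max\{0,x_i-\tau\}
=F+\tau\big(|S(\tau)|-N(\tau)\big).
\]
By \eqref{eq:norm}, the term
$w_i\norm{\at_i}_p^p=\max\{\hat\tau,\norm{\at_i}_p^p\}$ lies between
$\kappa^{-1}\max\{\kappa\hat\tau,x_i\}$ and $\kappa\max\{\hat\tau/\kappa,x_i\}$.
Using \eqref{eq:enclose}, \eqref{eq:count} and $k\kappa\hat\tau\le F$, we obtain
\[
\kappa^{-1}(1-\Delta)F\le\kappa^{-1}W(\kappa\hat\tau)
\le\sum_{i\in S}w_i\norm{\at_i}_p^p
\le\kappa W(\hat\tau/\kappa)\le\kappa(1+\Delta)F .
\]
Both ends are within $(\eps/2+\Delta)F$ of $F$.
\end{itemize}

\noindent\emph{Few nonzero rows.}
If $n_0<m$, then $N(\tau)<2k$ for all $\tau$. Letting $\tau\to0$ in
Theorem~\ref{thm:recover} shows that the first copy recovers all rows exactly,
with probability at least $1-\rho$. Then $\hat\tau=0$, and the output consists of
$m$ exact rows of weight $1$, including all nonzero ones. All claims hold with
$\pi_i^\pm=1$ for $i\in S$ and $\pi_i^\pm=0$ otherwise.
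\end{proof}

\section{Application to regression loss functions}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Apply Theorem~\ref{thm:main} to $U$, with $2k$ in place of $k$ and with accuracy
$\eps'=\eps/(10C\alpha\beta\nu^{1/p})$. Each unit vector $e_c$ satisfies
$1\le\beta\norm{Ue_c}_p$, so $(\alpha\beta)^p\ge d$. Hence $\eps'\le\eps/10$, and
the term $48\ln(8d/\delta)$ is absorbed in the stated bound on $r$. Let
$(\tilde u_i,w_i)_{i\in S}$ be the output.

The set $S_0=\{i:t_i\le2k/n\}$ is known before the stream, so we can store its
rows exactly. It has at most $4k$ elements except with probability
$e^{-2k/3}\le\delta$. We return $T=S\cup S_0$ with
\[
(a_i',w_i')=
\begin{cases}
\big(\tilde u_iP^{-1},\ \min\{w_i,n/(2k)\}\big)&i\in S,\\
\big(a_i,\ n/(2k)\big)&i\in S_0\setminus S.
\end{cases}
\]
Then $2k\le|T|\le8k$, and all weights are at least $1$.

\medskip\noindent\emph{Sampling.}
Fix a successful first copy. Put $q_i^\pm=\max\{\pi_i^\pm,2k/n\}$ and
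$T^\pm=\{i:t_i\le q_i^\pm\}$. By item 2, Definition~\ref{def:offline} applies to
both $q^-$ and $q^+$. So both $T^-$ and $T^+$ give $\eps$-coresets, except with
probability $2\delta_0$. By \eqref{eq:enclose} we have
$T^-\subseteq T\subseteq T^+$. Moreover
\[
(1-\eps')/q_i^-\le w_i'\le(1+\eps')/q_i^+\qquad(i\in T).
\]
For $i\in S$ this follows from item 4 with $p_i=\pi_i^\pm$. For
$i\in S_0\setminus S$ we have $\pi_i^-<t_i\le2k/n$, so $q_i^-=2k/n$ and
$q_i^+\le(1+\eps')2k/n$. Since $g\ge0$, it follows that for all $z$,
\[
G(z):=\sum_{i\in T}w_i'g(a_iz)=(1\pm\eps')(1\pm\eps)f(z)=(1\pm1.2\eps)f(z).
\]

\medskip\noindent\emph{Perturbation.}
For $i\in S$, H\"older's inequality and item 3 give
\[
|(a_i'-a_i)z|\le\norm{\tilde u_i-u_i}_p\norm{P^{-1}z}_{p^*}
\le(\eps'/2)\norm{\tilde u_i}_p\,\beta\norm{Az}_p .
\]
Item 5 gives $\sum_{i\in S}w_i'\norm{\tilde u_i}_p^p\le2\alpha^p$, because
$\Delta\le1/5$. Let $\tilde G(z)=\sum_{i\in T}w_i'g(a_i'z)$. By Minkowski's
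inequality and the Lipschitz condition,
\[
\big|\tilde G(z)^{1/p}-G(z)^{1/p}\big|
\le C\Big(\sum_{i\in S}w_i'|(a_i'-a_i)z|^p\Big)^{1/p}
\le C\eps'\alpha\beta\norm{Az}_p\le\frac{\eps}{10}f(z)^{1/p}.
\]
Both roots on the left are at most $2f(z)^{1/p}$, and $v\mapsto v^p$ is
$4$-Lipschitz on $[0,2]$. Thus $|\tilde G(z)-G(z)|\le0.4\eps f(z)$, and
$\tilde G(z)=(1\pm2\eps)f(z)$.

\medskip\noindent\emph{The four losses.}
If $A$ is $\mu$-complex, then $\mu\ge1$ and
$\norm{Az}_p^p\le(1+\mu)\sum_i\max\{0,a_iz\}^p$. The functions $|t|$,
$\max\{0,t\}$ and $\ln(1+e^t)$ are $1$-Lipschitz, and
$\ln(1+e^t)\ge\max\{0,t\}$. This gives the first three lines of the table.

For the last line, let $\varphi=\Phi_p'$ and $Q(t)=\int_t^\infty\varphi$, so that
$g=-\ln Q$ and $g'=\varphi/Q$. Let $t\ge0$. Since $(t+v)^p\ge t^p+v^p$ for
$v\ge0$, we have $Q(t)\le e^{-t^p/p}/2$. Hence
\[
g(t)\ge\ln2+t^p/p\ge(1+t)^p/4,
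\]
and we may take $\nu=p(1+\mu)$. On $[t,t+(1+t)^{1-p}]$ the density is at least
$\varphi(t)/e$. Therefore
\[
g'(t)\le e(1+t)^{p-1}\le2e\,g(t)^{1-1/p}.
\]
For the argument $-t$, we use $g(t)\le1/Q(t)$, then $1/p\ge1-1/p$, and then
$Q(t)\le-\ln(1-Q(t))=g(-t)$:
\[
g'(-t)\le2\varphi(t)=2Q(t)g'(t)\le4e\,Q(t)^{1/p}\le4e\,Q(t)^{1-1/p}
\le4e\,g(-t)^{1-1/p}.
\]
So $0\le(g^{1/p})'\le4e$ on all of $\R$.
\end{proof}

\section{Additional details on the original statement}

This appendix supports Section~\ref{sec:compare}. The preceding proofs do not
depend on it.

\subsection{The original extraction stage}

Call the vectors $\sigma_{i,j}B_{j,h_{i,j}}$, $j\in[s]$, the \emph{candidates}
for $i$. MO take as $\hat y_i$ the candidate with the smallest median distance to
the candidates. They discard $i$ unless the median $v_i$ of the candidates'
$\ell_p^p$ norms is at least $(72/\eps)^pM_0$, where $M_0$ is the
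$0.65$-percentile of the values $\norm{B_{j,1}}_p^p$. Here $72$ is their constant
$12$ after the substitution of $\eps/6$ for $\eps$. The argument below also
covers any smaller constant.

\begin{proposition}\label{pro:orig}
Let $\eps,\delta,k$ be as in Theorem~\ref{thm:main}, let $r,s$ satisfy
\eqref{eq:orig}, and let $A$ have at least $m$ nonzero rows, as the analysis of
MO also requires. Then the conclusions of Theorem~\ref{thm:main} hold for the
original extraction stage, for every $d$, with
$\rho=e^{-r/48}+(n+1)e^{-s/24}$.
\end{proposition}

\begin{proof}
Appendix~\ref{app:alg2} uses Theorem~\ref{thm:recover} at two levels $\tau$, both
with $N(\tau)\le1.8k$. For such a level we run the argument of
Appendix~\ref{app:alg1} on whole rows. Put $\theta=(\eps/73)\tau^{1/p}$ and
$Z=\sum_l\min\{1,\norm{y_l}_p^p/\theta^p\}$. The first estimate in the proof of
Lemma~\ref{lem:int} gives
\[
\E Z\le1.8k+1+1.8k\ln(n)(73/\eps)^p\le r/16-1 .
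\]
For any fixed set of rows and independent signs, Jensen's inequality gives
\[
\E\Big\lVert\sum_l\sigma_ly_l\Big\rVert_p^p
\le\sum_c\Big(\sum_ly_{lc}^2\Big)^{p/2}\le\sum_l\norm{y_l}_p^p .
\]
With Markov's inequality in place of Chebyshev's, a candidate is therefore
farther than $\theta$ from $y_i$ with probability at most $Z/r$. The same bound
holds for the event $\norm{B_{j,1}}_p>\theta$. So with probability at least
$1-\rho$, we have $M_0\le\theta^p$, and for every $i$ more than $3s/4$ candidates
are within $\theta$ of $y_i$. Call these candidates good.

A good candidate has median distance at most $2\theta$. Hence $\hat y_i$ is
within $2\theta$ of at least half of the candidates, one of which is good. This
gives $\norm{\hat y_i-y_i}_p\le3\theta\le\eta\tau^{1/p}$ with $\eta=\eps/20$.
Thus Appendix~\ref{app:alg2} applies if no row is discarded.

The rows used by the algorithm are the $m$ largest of the first copy and the set
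$S$ of the second. They satisfy $\norm{\hat y_i}_p\ge(1-\eta)\tau^{1/p}$ at the
respective level. For them,
\[
v_i^{1/p}\ge\norm{\hat y_i}_p-4\theta\ge0.99\,\tau^{1/p}\ge(72/\eps)\theta
\ge(72/\eps)M_0^{1/p}.
\]
None of them is discarded, so the test does not change the output.
\end{proof}

\subsection{Probabilities conditioned on success}\label{app:cond}

Fix a successful first copy with $\hat\tau>0$. Let $\mathcal E$ be the event that
the row estimation of the second copy succeeds, and let
$\bar p_i=\Pr[i\in S\mid\mathcal E]$. Fixing one scaling $t_i$ raises $\E Z$ by
at most $1$. Both \eqref{eq:EZ} and the proof above leave room for this, so
$\Pr[\mathcal E\mid t_i]\ge1-\rho$. Now \eqref{eq:enclose} gives
\[
(1-\rho)\pi_i^-\le\bar p_i\le\pi_i^+/(1-\rho),\qquad
\text{and }\bar p_i=1\text{ if }\pi_i^-=1 .
\]
Since $\pi_i^-\ge\min\{1,1.2kx_i/F\}$, item 2 holds for $\bar p_i$. Since
$\kappa^2\le1+\eps/4$, item 4 holds for $\bar p_i$ whenever $\rho\le\eps/2$.
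Under \eqref{eq:orig} and $d\le n$, this is true for all $\eps\ge1/n$. For
smaller $\eps$ we have $r>n$, and one can store $A$ itself.

\subsection{The fifth item needs a condition on the sample size}\label{app:counter}

Let $A$ be a column of $n\ge4k$ ones, let $\eps=k^{-2}$, and use either
extraction stage. Fix a successful first copy. By \eqref{eq:N}, we have
$\hat\tau>2$ and $N(\hat\tau)=n/\hat\tau\in[1.2k,1.8k]$. On $\mathcal E$, every
term $w_i\norm{\at_i}_p^p$ equals $\hat\tau$ by \eqref{eq:norm}. A $(1\pm\eps)$
estimate of $F=n$ therefore requires $|S|=(1\pm\eps)N(\hat\tau)$, which at most
one integer satisfies.

On $\mathcal E$ we also have $S=S(\hat\tau)$ unless the two enclosing samples
differ. They differ with probability at most
$N(\hat\tau/\kappa)-N(\kappa\hat\tau)\le\eps k$. Finally, $|S(\hat\tau)|$ is
binomial with variance at least $k/2$, so it takes any given value with
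probability $O(k^{-1/2})$. Altogether, the estimate has relative error at most
$\eps$ with probability at most $\delta+O(k^{-1/2})$. For large $k$ this is less
than $1-\delta$.

\end{document}
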